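\documentclass[11pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\proj{\mathbb{P}}
\def\e{\varepsilon}
\def\lan{\langle}
\def\ran{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\mv}{\mathrm{mv}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Sing}{\mathrm{Sing}}
\newcommand{\rdeg}{\mathrm{rdeg}\,}
\newcommand{\re}{\mathrm{Re}}
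\newcommand{\kdec}{\kappa_{\mathrm{dec}}}
\newcommand{\dred}{\mathrm{dist}_{\mathrm{red}}}
\newcommand{\mb}{\bar{m}}

\title[Decomposing a projective variety by random monodromy loops]{Condition of decomposing a projective variety\\ by random monodromy loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In numerical algebraic geometry, the components of a variety $Z\subseteq\proj^n$ of pure dimension~$m$ and degree~$d$ are found by moving a linear section along random loops and recording how its $d$ points are permuted. We bound the number of loops for Gaussian random triangles, with no hypothesis on the distribution of the permutations. For irreducible $Z$ and a random base section, the expected number of loops needed to connect all points is polynomially equivalent, up to factors polynomial in $m$ and $d$, to the inverse of an isoperimetric constant of~$Z$. For $m$ dense equations of degree~$D$, an expected number of $(mD/\e)^{O(1)}$ loops connects all but a fraction~$\e$ of the $D^m$ solutions. On every $Z$, however ill-conditioned, a number of loops polynomial in $m$, $d$ and $1/\tau$ suffices, with high probability, for all orbits to pass a randomized trace test of tolerance~$\tau$. For plane curves, we prove a corresponding backward error bound and a {\em condition number theorem}, which bounds the isoperimetric constant from below in terms of the distance to reducibility. A polynomial smoothed bound on the number of loops follows for hypersurfaces of any dimension.
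\end{abstract}

\maketitle

\section{Introduction}

Consider a reduced complex projective variety $Z\subseteq\proj^n$ of pure dimension~$m$ and degree $d\ge2$, where $0<m<n$. A general linear subspace of codimension~$m$ cuts out $d$ points of~$Z$, called witness points. When the subspace travels along a loop, these points are permuted, and the orbits under all loops correspond to the irreducible components of~$Z$. Sommese, Verschelde and Wampler~\cite{SVW1,SVW2} made this into an algorithm: follow random loops until every orbit passes a trace test. This is the standard way to compute a numerical irreducible decomposition; see~\cite{Breiding} for a recent implementation. The same mechanism is used to find the solutions of a polynomial system from a single one~\cite{Duff}.

How many loops are needed? Duff et al.~\cite{Duff} answer this under the hypothesis that the permutations are uniformly distributed, and they describe the true distribution as too hard to analyze. Galligo and Poteaux~\cite{GP} proposed a finer heuristic model for random plane curves; see also~\cite{GM}. There are rigorous algorithms that locate the branch points first~\cite{BCGW,HRS}, but the point of random loops is to avoid that step. We know of no earlier polynomial bound for random loops that does not postulate the law of the permutations.

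B\"urgisser~\cite{Buergisser} began a condition-based theory of moving linear sections. He determined the sensitivity of a single witness point and computed the volume of the Hurwitz hypersurface of tangent sections. Here we treat the global question. We identify the condition number that governs the number of loops, and we show that the algorithm, run with a positive tolerance, stops after polynomially many loops on every input.

Throughout, $C$ and $c$ denote positive absolute constants whose values may change at each occurrence. A {\em Gaussian} matrix or linear form has independent coefficients with density $\pi^{-1}e^{-|a|^2}$.

\subsection{Random monodromy loops}

For $A\in\cM:=\C^{m\times(n+1)}$ put $W(A):=Z\cap\proj(\ker A)$. The matrices for which $W(A)$ does not consist of exactly $d$ points form a proper algebraic cone~$\Delta$. For $A\notin\Delta$, all intersections are transversal and occur at smooth points of~$Z$. Continuation along a segment $[A,A']$ that avoids~$\Delta$ defines a bijection $\mv_{A'}\colon W(A)\to W(A')$. Since $\Delta$ has real codimension at least two, all random segments in this paper avoid it almost surely.

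\begin{definition}\label{def:triangle}
Fix $A_0\in\cM\setminus\Delta$. Choose independently Gaussian $A_1,B\in\cM$ and a uniform $\theta\in[0,\pi/2]$, and put $A_2:=A_1\cos\theta+B\sin\theta$. We call $(A_0,A_1,A_2)$ a {\em random triangle} at $A_0$. Its {\em monodromy} is the permutation $\sigma:=\mv_{A_0}\circ\mv_{A_2}\circ\mv_{A_1}$ of $W(A_0)$.
\end{definition}

One may instead fix $\theta=\pi/2$, so that $A_1$ and $A_2$ are independent. To cover both models, we put $\mb:=m$ for the model of Definition~\ref{def:triangle} and $\mb:=n$ for the model with $\theta=\pi/2$.

Let $\sigma_1,\sigma_2,\ldots$ be the monodromies of independent random triangles at $A_0$. The {\em orbits after $k$ loops} are the orbits of $\lan\sigma_1,\ldots,\sigma_k\ran$. They can be computed by tracking at most $3dk$ paths. For $0<\e\le1/2$, let $K_\e$ be the first $k$ for which some orbit has more than $(1-\e)d$ points. Thus $K:=K_{1/d}$ is the number of loops needed for transitivity.

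\subsection{Isoperimetric characterization}

We give the smooth locus $\Reg(Z)$ the Fubini-Study metric. A {\em domain} is a relatively compact open set $\Omega\subseteq\Reg(Z)$ with smooth boundary. It need not be connected. Its relative volume and perimeter are
$$
 |\Omega|:=\frac{\vol_{2m}(\Omega)}{\vol_{2m}(Z)},\qquad
 \per(\Omega):=\frac{\vol_{2m-1}(\partial\Omega)}{\vol_{2m}(Z)} .
$$

\begin{definition}
For $0<v\le1/8$ let $h(Z,v)$ be the infimum of $\per(\Omega)$ over all domains with $v\le|\Omega|\le1-v$. We put $h(Z):=h(Z,\frac1{4d})$ and call
$$
 \kdec(Z):=\max\{1,\,1/h(Z)\}
$$
the {\em decomposition condition number} of $Z$.
\end{definition}

If $Z$ is irreducible, then $\Reg(Z)$ is connected, and the compactness theorem for functions of bounded variation~\cite{AFP} gives $h(Z,v)>0$. If $Z$ is reducible, then $h(Z)=0$, as one sees by removing a thin neighborhood of $\Sing(Z)$ from one component.

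We need one algebraic invariant. Let $g$ be the sum of the geometric genera of the components of a general curve section of~$Z$, and put
$$
 \rho:=2+2g/d,\qquad\text{so that}\quad 2\le\rho\le d .
$$
If $Z$ is irreducible and smooth in codimension one, then Sturmfels' formula~\cite{Sturmfels} for the degree of the Hurwitz hypersurface $\Sigma(Z)$ reads $\rdeg\Sigma(Z)=\rho d-2$. So $\rho$ measures the amount of branching per witness point.

Our main result is proved in Section~\ref{se:iso}.

\begin{theorem}\label{th:main}
Let $Z$ be irreducible.
\begin{enumerate}
\item For every $A_0\notin\Delta$ and $0<\e\le1/2$ we have
$$
 \E(K_\e)\ \le\ \Big(\frac{\mb\,\rho}{\min\{\e,\,h(Z,\e/4)\}}\Big)^{C}\log d .
$$
\item For Gaussian $A_0$ and all $k\ge0$ we have $\Prob\{K\le k\}\le 8kd^2\,h(Z)$.
\end{enumerate}
In particular, for Gaussian $A_0$,
$$
 \frac{\kdec(Z)}{32\,d^2}\ \le\ \E(K)\ \le\ \big(\mb\,d\,\kdec(Z)\big)^{C}.
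$$
\end{theorem}

Thus, up to polynomial factors, a narrow neck is the only reason for which monodromy can be slow. The theorem assumes nothing about the singularities of~$Z$, its curvature, or the separation of the branch points. For reducible $Z$ it applies to each nonlinear component. The conics $X_1X_2=t^2X_0^2$ have $h(Z)\le C|t|$, so $\E(K)$ cannot be bounded in terms of $n$ and $d$ alone.

The first part is useful even when $d$ is exponentially large. Let $Z$ be the Veronese embedding of $\proj^m$ of degree $D\ge2$, given by the monomials that are orthonormal for the Bombieri-Weyl product. Then $A\in\cM$ is a system of $m$ forms of degree $D$ in $m+1$ variables, and $W(A)$ is its set of zeros.

\begin{corollary}\label{cor:dense}
Let $A_0$ be any such system with exactly $D^m$ distinct zeros, and let $0<\e\le1/2$. For the triangles of Definition~\ref{def:triangle} we have $\E(K_\e)\le(mD/\e)^C$.
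\end{corollary}

\begin{proof}
By adjunction, $2g-2=D^{m-1}((m-1)D-m-1)$, hence $\rho\le m+1$. The sphere $S^{2m+1}$ has Cheeger constant at least one. Lifting domains along the Hopf fibration gives the same bound for~$\proj^m$. The embedding multiplies lengths by $\sqrt D$, so $h(Z,v)\ge v/\sqrt D$. Now apply Theorem~\ref{th:main}(1) with $\log d=m\log D$.
\end{proof}

For fixed $\e$, the expected number of tracked paths is therefore at most the number of solutions times a polynomial in $m$ and~$D$. For dense systems, and for all but a fraction~$\e$ of the solutions, this proves up to that polynomial factor the linear growth that~\cite{Duff} derives from the uniformity hypothesis.

\subsection{Termination of the trace test}

In practice one stops when the traces of all orbits are below a tolerance. We use the second derivative form of the test~\cite{BHL}. Let $a$ be the first row of $A_0$, and let $Y$ be the curve cut out on $Z$ by the other rows. Choose two further independent Gaussian linear forms $\ell$ and~$y$. Almost surely, $a/\ell$ is a local coordinate on $Y$ at each witness point. For $S\subseteq W(A_0)$ we put
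$$
 \tr(S):=\sum_{z\in S}\frac{d^2(y/\ell)}{d(a/\ell)^2}(z).
$$
This vanishes when $S$ is the set of witness points of a component of $Z$.

\begin{theorem}\label{th:trace}
Let $Z$ be reducible or not, let $A_0$ be Gaussian, and let $0<\tau,\delta\le1$. If $k\ge(\mb d/(\tau\delta))^C$, then with probability at least $1-\delta$, every orbit $S$ after $k$ loops satisfies $|\tr(S)|\le\tau$.
\end{theorem}

No condition number appears in this bound. The reason is that a neck which is too narrow to be found by the loops is also invisible to the trace test. The proof is in Section~\ref{se:trace}.

\subsection{Distance to reducibility}

If $Z$ has a very narrow neck, the orbits in Theorem~\ref{th:trace} may be finer than the true decomposition. For hypersurfaces we can say what they mean. Let $Z$ be the zero set of a squarefree form $F$ of degree~$d$. With $\|\cdot\|$ the Bombieri-Weyl norm, define
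$$
 \dred(F):=\inf\big\{\|F-GH\|/\|F\|\big\},
$$
where $G$ and $H$ range over the forms of positive degrees adding up to~$d$. Let $\Lambda\subseteq\proj^n$ be a uniformly random plane, independent of the loops. For plane curves we simply have $F|_\Lambda=F$.

\begin{theorem}[Condition Number Theorem]\label{th:CNT}
Every hypersurface $Z$ as above satisfies
$$
 \E\big(\dred(F|_\Lambda)\big)\ \le\ d^C\,h(Z).
$$
In particular, $\kdec(Z)\le d^C/\dred(F)$ for a plane curve.
\end{theorem}

\begin{theorem}\label{th:backward}
Let $Z$ be a hypersurface, $A_0\notin\Delta$, $0<\tau,\delta\le1$, and $k\ge(nd/(\tau\delta))^C$. Let $d_1,\ldots,d_r$ be the sizes of the orbits after $k$ loops. With probability at least $1-\delta$, there are forms $G_i$ of degree $d_i$ on $\Lambda$ such that
$$
 \big\|F|_\Lambda-G_1\cdots G_r\big\|\ \le\ \tau\,\big\|F|_\Lambda\big\| .
$$
\end{theorem}

So for a plane curve, the computed degrees are those of a factorization of a nearby polynomial. In the manner of~\cite{BCL}, Theorem~\ref{th:CNT} also leads to a smoothed analysis.

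\begin{corollary}\label{cor:smoothed}
Let $F=F_0+sG$, where $\|F_0\|\le1$, $0<s\le1$, and $G$ is a form of degree $d$ that is standard Gaussian for the Bombieri-Weyl product. For $0<\delta\le1$, with probability at least $1-\delta$ we have $\kdec(Z)\le d^C/(s\delta^2)$. For such $F$, we have $\E(K)\le(nd/(s\delta))^C$ at every $A_0\notin\Delta$.
\end{corollary}

These three statements are proved in Section~\ref{se:factor}. For centered Gaussian plane curves, Ancona and Gayet~\cite{AG} had shown that the Cheeger constant is at least $d^{-5}$ with probability tending to one. Their proof uses bounds on the curvature and the systole, which are not available for the singular curves allowed in Theorem~\ref{th:CNT}.

\subsection{Methods and open questions}

The central step is Proposition~\ref{pro:cut}: a set of witness points that is rarely changed by a random triangle comes from a domain of small perimeter. We obtain the domain by smoothing an indicator function and taking a level set. This scheme is borrowed from the work on testing surface area~\cite{KNOW,Neeman} and is related to Ledoux's proof of Buser's inequality~\cite{Ledoux}. Those arguments rely on a lower curvature bound, which fails on a branched cover. We replace it by a count of the points in which a thin triangle meets~$\Delta$. The factorizations come from H\"ormander's $L^2$ estimate, with a weight built from the cut curve.

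Several questions remain. Our exponents are large, and we have not tried to optimize them. We count loops and paths, not Newton steps, and we do not treat the other loop shapes that implementations use. We do not know whether $(mD)^C$ loops connect {\em all} solutions in Corollary~\ref{cor:dense}. Nor do we know a version of Theorem~\ref{th:backward} for $n>2$ that avoids the plane section.

\section{Preliminaries}

\subsection{The solution manifold}

Consider the vector bundle
$$
 \cV:=\{(A,z)\in\cM\times\Reg(Z)\mid Az=0\}
$$
over $\Reg(Z)$. Its open subset $\cV^\circ$ given by $A\notin\Delta$ is a $d$-sheeted covering of $\cM\setminus\Delta$. Gradients on $\cV^\circ$ refer to the pullback of the Euclidean metric of~$\cM$. We let $\mv_{A'}$ act on points $x=(A,z)$ of $\cV^\circ$ in the obvious way.

We write $dz$ for the normalized volume on $Z$. If $\zeta$ is a unit representative of $z$, we view $T_zZ$ as a subspace of $\zeta^\perp$. For $(A,z)\in\cV$ let $X\in\C^{m\times m}$ be the restriction of $A$ to $T_zZ$, written in an orthonormal basis. If $A\notin\Delta$ moves with velocity $B$, then $z$ moves with velocity
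\begin{equation}\label{eq:velocity}
 \dot z=-X^{-1}B\zeta .
\end{equation}
Thus $\|A\|\,\|X^{-1}\|$ is the kernel intersection condition number of~\cite{Buergisser}.

We use two probability measures on $\cV$. Under $\mu$, the matrix $A$ is Gaussian and $z$ is uniform in $W(A)$. Under $\nu$, the point $z$ has the law $dz$, and $A$ has the standard Gaussian law $\nu_z$ on the subspace $\{Az=0\}$. Note that $X$ is Gaussian under $\nu_z$. The double fibration formula of Shub and Smale (see~\cite[Chap.~17]{BC}) and $\vol(Z)=d\pi^m/m!$ give
\begin{equation}\label{eq:mu}
 d\mu=J\,d\nu,\qquad J:=|\det X|^2/m! .
\end{equation}
In particular, $z$ has the law $dz$ under $\mu$ as well.

Let $x=(A,z)$ have the law $\mu$, and let $B$ be an independent Gaussian matrix. Put $A(\theta):=A\cos\theta+B\sin\theta$, and let $x(\theta)$ be the lift of this arc that starts at~$x$. The pair $(A(\theta),\dot A(\theta))$ has the same law as $(A,B)$, and continuation is a bijection. Hence
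\begin{equation}\label{eq:stationary}
 (x(\theta),\dot A(\theta))\ \text{ has the same law as }\ (x,B).
\end{equation}
For $\theta\le\pi/2$, the arc and the segment $[A,A(\theta)]$ differ only by positive scalar factors. Therefore $x(\theta)=\mv_{A(\theta)}(x)$.

Finally, let $Y$ be the curve cut out on $Z$ by $m-1$ Gaussian linear forms, and let $\Omega$ be a fixed domain. Almost surely, $Y$ is reduced, smooth along $\Reg(Z)$, and transversal to $\partial\Omega$. Applying \eqref{eq:mu} to $Z$ and to $Y$ shows that the expected area measure of $Y$ equals $\pi d\cdot dz$. Choose smooth functions $u$ tending to $1_\Omega$ with $\int\|\nabla u\|\,dz\to\per(\Omega)$. Lower semicontinuity of the variation on $Y$ and Fatou's lemma give
\begin{equation}\label{eq:slice}
 \E\big(\mathrm{length}(Y\cap\partial\Omega)\big)\le\pi d\,\per(\Omega).
\end{equation}

\subsection{Gaussian determinants}

\begin{lemma}\label{le:det}
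Let $X,X'\in\C^{m\times m}$ be independent and Gaussian.
\begin{enumerate}
\item We have $\E J^2=m+1$, and $\E(J\,\|e^*X^{-1}\|^2)=1$ for every unit vector $e$.
\item For $0<a\le1$ we have
$\Prob\{\min_\theta J(X\cos\theta+X'\sin\theta)<a^2\}\le(2m)^Ca^{1/3}$.
\item There is a smooth, unitarily invariant function $\tilde J(X)$ with
$$
 0\le\tilde J\le3J,\quad \E\tilde J=1,\quad \|X\|\,\tilde J\le CmJ,\quad \E\|\nabla\tilde J\|^2\le(2m)^C .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
By Gram-Schmidt, $|\det X|^2$ is a product of independent gamma variables with parameters $1,\ldots,m$. Hence
$$
 \E J^p=\prod_{i=1}^m\frac{\Gamma(i+p)}{i^p\,\Gamma(i)}\qquad(p>-1).
$$
This gives $\E J^2=m+1$ and $\E J^{-3/4}\le(2m)^C$. By Cramer's rule, $m!\,J\|e_1^*X^{-1}\|^2$ is a sum of $m$ squared moduli of cofactors, each with mean $(m-1)!$. This proves~(1).

The function $p(\theta):=\det(X\cos\theta+X'\sin\theta)/\sqrt{m!}$ is a trigonometric polynomial of degree at most $m$ with $\E|p(\theta)|^2=1$. So $\Prob\{\max|p|>M\}\le(2m+1)/M^2$ for $M\ge1$. Suppose that $\max|p|\le M$ and $\min|p|<a$. By Bernstein's inequality, $|p|<2a$ on an interval of length $a/(mM)$. On the other hand, the expected measure of $\{|p|<2a\}$ is $2\pi\,\Prob\{J<4a^2\}\le(2m)^Ca^{3/2}$. The probability in (2) is therefore at most $(2m)^C(M^{-2}+Ma^{1/2})$. Take $M=a^{-1/6}$.

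For (3) let $\tilde J:=b\,J\exp(-\|X\|_F^2/(m^2+m))$, where $b$ normalizes the mean. Since $\E(J\|X\|_F^2)=m^2+m$, Jensen's inequality gives $b\le3$. The bound on $\|X\|\tilde J$ follows, and so does $\|\nabla\tilde J\|\le C(J+\|\nabla J\|)$. Each entry of $\nabla J$ has modulus $2|\det X|/m!$ times that of a cofactor. So $\E\|\nabla J\|^2\le(2m)^C$ by Cauchy-Schwarz and the moment formula.
\end{proof}

\subsection{Ramification}

Let $\Delta_1,\Delta_2,\ldots$ be the components of $\Delta$ of codimension one. Let $e_i$ be the number of witness points moved by a small loop around a general point of $\Delta_i$. Let $\Gamma$ be the Gauss map, which sends $z\in\Reg(Z)$ to the point $\C\zeta\oplus T_zZ$ of the Grassmann manifold.

\begin{lemma}\label{le:ram}
We have $\sum_ie_i\deg\Delta_i\le2m\rho d$ and $\int\|D_z\Gamma\|_F^2\,dz\le m\rho$.
\end{lemma}

\begin{proof}
Each $\Delta_i$ is invariant under $\mathrm{GL}_m$, so its equation has degree $\deg\Delta_i/m$ in each row. Take a general line in $\cM$ along which only the first row varies. It meets $\Delta_i$ transversally in $\deg\Delta_i/m$ general points. Over this line, our covering is the restriction of a map of degree $d$ from the normalization of a general curve section to~$\proj^1$. By Riemann-Hurwitz, the ramification indices $r_q$ of this map satisfy $\sum_q(r_q-1)\le2d+2g=\rho d$. A ramification point accounts for $r_q\le2(r_q-1)$ moved points. This proves the first bound.

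Let $\omega$ and $\omega'$ be the K\"ahler forms of $\proj^n$ and of the Grassmann manifold. Then $\Gamma^*\omega'\wedge\omega^{m-1}=\frac1m\|D_z\Gamma\|_F^2\,\omega^m$ and $\int_Z\omega^m=\pi^md$. The Pl\"ucker embedding is isometric~\cite[Lemma~4.1]{Buergisser}. Integrating over the closure of the graph of $\Gamma$, we get $\int\Gamma^*\omega'\wedge\omega^{m-1}=\pi^m\delta_1$, where $\delta_1$ is the first polar degree of~$Z$. This degree is preserved under general hyperplane sections~\cite{Piene}. So it counts the tangencies of a general pencil with a general curve section, and $\delta_1\le\sum_q(r_q-1)\le\rho d$.
\end{proof}

\begin{lemma}\label{le:thin}
Let $(A,z)$ have the law $\mu$, let $V,B$ be independent Gaussian matrices, and let $s,t>0$. The monodromy of the triangle $(A,\,A+sV,\,A+tB)$ moves $z$ with probability at most $Cm\rho st$.
\end{lemma}

\begin{proof}
By Sard's theorem, the filled triangle almost surely meets $\Delta$ only in finitely many general points of the $\Delta_i$, and it does so transversally. Its monodromy is then a product of conjugates of the local monodromies. If there are $N_i$ intersections with $\Delta_i$, it moves at most $\sum_ie_iN_i$ points.

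The curve $\{(a_0:a_1:a_2)\mid a_0A+a_1V+a_2B\in\Delta_i\}\subseteq\proj^2$ has area at most $\pi\deg\Delta_i$, and its law is unitarily invariant. The number $N_i$ counts its intersections with a fixed real triangle of area at most~$st$. By Poincar\'e's formula~\cite{Howard}, two real surfaces in $\proj^2$ in uniformly random relative position meet, on average, in at most $C$ times the product of their areas many points. So $\E N_i\le Cst\deg\Delta_i$. Now use Lemma~\ref{le:ram} and divide by~$d$.
\end{proof}

\section{Proof of the isoperimetric characterization}\label{se:iso}

\subsection{Domains of small perimeter are rarely left}

\begin{lemma}\label{le:cross}
Let $\Omega$ be a domain, $q:=2d\,\per(\Omega)$, and $0\le\theta\le\pi/2$. For independent Gaussian $A$ and $B$, with probability at least $1-q$, the map $\mv_{A(\theta)}$ sends $\Omega\cap W(A)$ onto $\Omega\cap W(A(\theta))$.

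If moreover $\frac1{4d}\le|\Omega|\le1-\frac1{4d}$ and $4dq<1$, then there is an integer $0<j<d$ such that $\#(\Omega\cap W(A))=j$ with probability at least $1-q$.
\end{lemma}

\begin{proof}
Write $x(\theta)=(A(\theta),z(\theta))$, and let $u$ be a smooth function on $\Reg(Z)$. By \eqref{eq:velocity}, \eqref{eq:mu}, \eqref{eq:stationary} and Lemma~\ref{le:det}(1), we have $\E|\frac{d}{d\theta}u(z(\theta))|\le\int\|\nabla u\|\,dz$. Letting $u$ tend to $1_\Omega$, we get
$$
 \E\,|1_\Omega(z(\theta))-1_\Omega(z)|\le\theta\,\per(\Omega).
$$
Summing over the $d$ witness points gives the first assertion.

The case $\theta=\pi/2$ shows that two independent copies of $\#(\Omega\cap W(A))$ agree with probability at least $1-q$. So some value $j$ has probability at least $1-q$. The mean $d|\Omega|$ differs from $j$ by at most $dq<1/4$, which excludes $j=0$ and $j=d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(2)]
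We may assume $k\ge1$. Let $\frac1{4d}\le|\Omega|\le1-\frac1{4d}$. It suffices to show $\Prob\{K\le k\}\le4kdq$, which is trivial unless $4dq<1$. In that case, Lemma~\ref{le:cross} applies to $A_0$ and to each of the $3k$ edges. With probability at least $1-(3k+1)q$, the set $\Omega\cap W(A_0)$ is nonempty, proper, and invariant under $\sigma_1,\ldots,\sigma_k$.
\end{proof}

\subsection{Smoothing an almost invariant set}

Fix $A_0\notin\Delta$ and $S\subseteq W(A_0)$. We define the {\em leakage} of $S$ by
$$
 \eta(S):=\Prob\{1_S(\sigma z)\ne1_S(z)\},
$$
where $z$ is uniform in $W(A_0)$ and $\sigma$ is the monodromy of a random triangle. We spread $S$ over almost all of $\cV^\circ$ by
$$
 f_S(x):=1_S(\mv_{A_0}(x)).
$$
This function does not change when $A$ is multiplied by a positive number, and $\int f_S\,d\mu=\#S/d$. With $\cD(\theta):=\E|f_S(x(\theta))-f_S(x)|$, the leakage in the two models is
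\begin{equation}\label{eq:leak}
 \eta(S)=\frac2\pi\int_0^{\pi/2}\cD(\theta)\,d\theta,\qquad\text{respectively}\qquad\eta(S)=\cD(\pi/2).
\end{equation}

The following proposition does not assume $Z$ to be irreducible. Functions on $Z$ are regarded as functions on $\cV$.

\begin{proposition}\label{pro:cut}
If $\eta>0$ and $\eta(S)\le\eta$, then there is a domain $\Omega$ with
$$
 \per(\Omega)+\int|f_S-1_\Omega|\,d\mu\ \le\ (\mb\rho)^C\eta^c .
$$
\end{proposition}

The proof occupies this subsection and the next. We may assume $\eta\le1$, and we write $f:=f_S$. We first pass from long steps to short ones.

\begin{lemma}\label{le:short}
We have $\cD(\pi/2)\le8\eta(S)$. Moreover, $\cD(\theta)\le4\sqrt\eta$ if $0\le\theta\le\arctan(1/\mb)$.
\end{lemma}

\begin{proof}
Comparing $x$, $x(\theta)$ and $x(\theta+\alpha)$, and using \eqref{eq:stationary}, we find
$$
 \cD(\theta+\alpha)\le\cD(\theta)+\cD(\alpha),\qquad \cD(\theta)\le\cD(\alpha)+\cD(\theta+\alpha).
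$$
In the first model, average the second inequality over $\alpha\in[0,\pi/4]$. This gives $\cD(\theta)\le4\eta(S)$ for $\theta\le\pi/4$, and both claims follow.

In the second model, only the second claim needs a proof. The $2m(n+1)$ pairs of real coordinates of $(A,A(\pi/2-\theta))$ are independent, and each has correlation $\sin\theta$. So the density of this pair with respect to the law of $(A,B)$ has $L^2$ norm
$$
 (\cos\theta)^{-2m(n+1)}=(1+\tan^2\theta)^{m(n+1)}\le3 ,
$$
where we used $m(n+1)\le n^2$. The fraction of witness points at which $f$ differs between the two ends of a segment is a function of these ends, with values in $[0,1]$. By Cauchy-Schwarz, $\cD(\pi/2-\theta)\le3\sqrt\eta$. Now take $\alpha=\pi/2-\theta$.
\end{proof}

\begin{lemma}\label{le:smooth}
There is a smooth function $\varphi\colon\cV^\circ\to[0,1]$ with compact support such that
$$
 \int|\varphi-f|\,d\mu+\int\|\nabla\varphi\|\,d\mu\ \le\ C\mb\rho\,\eta^{1/8}.
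$$
\end{lemma}

\begin{proof}
Put $t:=\eta^{1/8}/\mb$. For $x=(A,z)$ and Gaussian $B$ let
$$
 f_0:=f(x),\qquad f_1:=f(\mv_{A+tB}(x)),\qquad\varphi(x):=\E_B(f_1).
$$
The matrix $A+tB$ is a positive multiple of $A(\arctan t)$. So Lemma~\ref{le:short} gives
\begin{equation}\label{eq:close}
 \int|\varphi-f|\,d\mu\le\E|f_1-f_0|\le4\sqrt\eta .
\end{equation}

We estimate the difference quotients of $\varphi$ in a Gaussian direction~$V$. For $s>0$ put $x':=\mv_{A+sV}(x)$ and $f_1':=f(\mv_{A+tB}(x'))$. Translating the integration variable $B$ gives
$$
 \varphi(x')=\E_B(R_sf_1'),\qquad R_s:=\exp\big(\|B\|_F^2-\|B-\tfrac stV\|_F^2\big).
$$
Since $\E_BR_s=1$, we obtain
$$
 \varphi(x')-\varphi(x)=\E_B\big((R_s-1)(f_1'-f_0)\big)+\E_B(f_1'-f_1).
$$
By Lemma~\ref{le:thin}, $\E|f_1'-f_1|\le Cm\rho st$. In particular, $f_1'\to f_1$ in probability as $s\to0$. Moreover, $(R_s-1)/s\to\frac2t\re\lan B,V\ran$ in $L^1$. So the first term, divided by $s$, converges in $L^1$ to
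$$
 \tfrac2t\,\re\lan w(x),V\ran,\qquad w(x):=\E_B\big((f_1-f_0)B\big).
$$
Testing against unit vectors shows $\|w(x)\|_F^2\le\E_B|f_1-f_0|$. With \eqref{eq:close} we conclude that
$$
 \limsup_{s\to0}\ \frac1s\,\E|\varphi(x')-\varphi(x)|\ \le\ C\Big(\frac{\eta^{1/4}}t+m\rho t\Big)\ \le\ C\mb\rho\,\eta^{1/8}.
$$

For fixed $V$, the $\mu$-weighted total variation of the distribution $\partial_V\varphi$ is at most the lower limit of the $L^1(\mu)$ norms of the difference quotients. Also, $\E|\re\lan e,V\ran|=\pi^{-1/2}$ for every unit vector $e$. By Fatou's lemma, $\varphi$ is locally of bounded variation on $\cV^\circ$, and its $\mu$-weighted variation is at most $C\mb\rho\eta^{1/8}$.

It remains to regularize. First cut off $\varphi$ outside a large ball in $\cM$. Then cut it off in the $r$-neighborhood of $\Delta$. Within the ball, this neighborhood has measure $O(r^2)$, while the cutoff has gradient $O(1/r)$. Finally mollify; see~\cite[Chap.~3]{AFP}. Each step increases the two quantities to be bounded by an arbitrarily small amount.
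\end{proof}

\subsection{Descent to the variety}

\begin{lemma}\label{le:descent}
Let $\varphi\colon\cV^\circ\to[0,1]$ be smooth with compact support, and let $\int\|\nabla\varphi\|\,d\mu\le\beta$, where $0<\beta\le1$. Then there is a smooth $u\colon\Reg(Z)\to[0,1]$ with compact support such that
$$
 \int|\varphi-u|\,d\mu+\int\|\nabla u\|\,dz\ \le\ (m\rho)^C\beta^{1/14}.
$$
\end{lemma}

\begin{proof}
Extend $\varphi$ by zero to $\cV$, and put $\bar\varphi(z):=\int\varphi\,d\nu_z$. We first show that $\varphi$ is close to $\bar\varphi$. Choose $z$ according to $dz$, and then $A$ and $B$ independently according to $\nu_z$. The arc $(A(\theta),z)$ stays in the fiber over $z$. Each of its points has the law $\nu$, and given that point, the velocity has the law $\nu_z$. By \eqref{eq:mu},
$$
 \E\Big(J(A(\theta),z)\,\Big|\frac d{d\theta}\varphi(A(\theta),z)\Big|\Big)\le\beta .
$$
We distinguish whether or not $J\ge a^2$ along the whole arc. Lemma~\ref{le:det}(2) with $a:=\beta^{3/7}$ gives
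$$
 \int|\varphi-\bar\varphi|\,d\nu\le\E|\varphi(A,z)-\varphi(B,z)|\le(2m)^Ca^{1/3}+2\beta a^{-2}\le(2m)^C\beta^{1/7}.
$$
As $|\varphi-\bar\varphi|\le1$, it follows that
\begin{equation}\label{eq:fiber}
 \|\varphi-\bar\varphi\|_{L^2(\nu)}\le(2m)^C\beta^{1/14}.
\end{equation}

Now define $u(z):=\int\varphi\tilde J\,d\nu_z$, with $\tilde J$ from Lemma~\ref{le:det}(3). This function is smooth, has compact support, and takes values in $[0,1]$. We have
$$
 \int|\varphi-u|\,d\mu\le\int|\varphi-\bar\varphi|\,(J+\tilde J)\,d\nu\le4\sqrt{m+1}\,\|\varphi-\bar\varphi\|_{L^2(\nu)} .
$$

To differentiate $u$, let $z(s)$ be a curve through $z$ with unit velocity $v\in T_zZ$. Choose a smooth family of unitary matrices $U(s)$ with $U(s)z=z(s)$, $U(0)=I$, and $\dot U(0)=v\zeta^*-\zeta v^*$. If $A$ has the law $\nu_z$, then $AU(s)^{-1}$ has the law $\nu_{z(s)}$. Its derivative at $s=0$ is $\dot A=-(Av)\zeta^*$, so $\|\dot A\|_F\le\|X\|$.

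Choose orthonormal frames $b_i(s)$ of $U(s)^{-1}T_{z(s)}Z\subseteq\zeta^\perp$ whose derivatives $\dot b_i$ at $s=0$ are orthogonal to $T_zZ$. Then $\sum_i\|\dot b_i\|^2=\|D_z\Gamma(v)\|^2$. The matrix $X$ belonging to $(AU(s)^{-1},z(s))$ has the columns $Ab_i(s)$. Hence its derivative $\dot X$ is centered and independent of $X$, and $\E\|\dot X\|_F^2=m\|D_z\Gamma(v)\|^2$. Differentiation under the integral gives
$$
 D_zu(v)=\int\tilde J\,\re\lan\nabla\varphi,\dot A\ran\,d\nu_z+\int(\varphi-\bar\varphi)\,\re\lan\nabla\tilde J,\dot X\ran\,d\nu_z .
$$
Here we could subtract $\bar\varphi$ because the last factor has mean zero. By Lemma~\ref{le:det}(3),
$$
 \|\nabla u(z)\|\le Cm\int\|\nabla\varphi\|\,J\,d\nu_z+(2m)^C\,\|D_z\Gamma\|_F\,\|\varphi-\bar\varphi\|_{L^2(\nu_z)} .
$$
Integrate over $z$, and apply Cauchy-Schwarz, \eqref{eq:fiber} and Lemma~\ref{le:ram}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:cut}]
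Let $\beta$ be the bound in Lemma~\ref{le:smooth}. If $\beta>1$, the empty domain will do. Otherwise take $u$ from Lemma~\ref{le:descent}. For almost all $r\in(0,1)$, the set $\Omega_r:=\{u>r\}$ is a domain. Since $f$ takes only the values $0$ and $1$, the coarea formula gives
$$
 \int_0^1\Big(\per(\Omega_r)+\int|f-1_{\Omega_r}|\,d\mu\Big)dr=\int\|\nabla u\|\,dz+\int|f-u|\,d\mu .
$$
The right-hand side is at most $(\mb\rho)^C\eta^{1/112}$. So some $\Omega_r$ is as required.
\end{proof}

\subsection{Growth of the orbits}

\begin{proof}[Proof of Theorem~\ref{th:main}(1)]
Put $\eta_0:=(\min\{\e,h(Z,\e/4)\}/(\mb\rho))^{C'}$. For a large absolute constant $C'$, the bound of Proposition~\ref{pro:cut} at $\eta=\eta_0$ is smaller than both $\e/4$ and $h(Z,\e/4)$. It follows that
\begin{equation}\label{eq:expand}
 \eta(S)>\eta_0\qquad\text{whenever}\quad\e/2\le\#S/d\le1-\e/2 .
\end{equation}
Indeed, the proposition would otherwise give a domain with $\e/4\le|\Omega|\le1-\e/4$ and $\per(\Omega)<h(Z,\e/4)$.

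Let $O_k(z)$ be the orbit of $z$ after $k$ loops, and put
$$
 H_k:=\frac1d\sum_{z\in W(A_0)}\log_2\frac d{\#O_k(z)} .
$$
This sequence is nonnegative and nonincreasing, and $H_0=\log_2d$. Condition on the first $k$ loops, and suppose $k<K_\e$. Then some union $S$ of orbits has a size as in \eqref{eq:expand}. To see this, take an orbit with at least $\e d/2$ points if there is one, and otherwise add orbits until this size is reached.

By \eqref{eq:expand}, the expected number of $z$ with $\sigma_{k+1}z\notin O_k(z)$ is at least $\eta_0d$. For each such $z$, the orbit of $z$ or that of $\sigma_{k+1}z$ at least doubles. A point arises in this way from at most two values of $z$. So the conditional expectation of $H_k-H_{k+1}$ is at least $\eta_0/2$. Summing over $k$ gives $\E(K_\e)\le2\eta_0^{-1}\log_2d$.
\end{proof}

The last assertion of Theorem~\ref{th:main} follows from (1) with $\e=1/d$ and from (2) with $k=\lfloor1/(16d^2h(Z))\rfloor$.

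\section{Proof of termination}\label{se:trace}

\subsection{The trace of a fixed domain}

\begin{lemma}\label{le:trace}
Let $\Omega$ be a fixed domain, let $A_0,\ell,y$ be independent and Gaussian, and let $0<\tau\le1$. Then
$$
 \Prob\{|\tr(\Omega\cap W(A_0))|>\tau\}\le Cd\,\per(\Omega)/\sqrt\tau .
$$
\end{lemma}

\begin{proof}
We condition on the curve $Y$, which is independent of $a$, $\ell$ and $y$. Let $\lambda$ be the length of $Y\cap\partial\Omega$. By \eqref{eq:slice}, it suffices to bound the conditional probability by $C\lambda/\sqrt\tau$. We may assume $\lambda\le1$.

With $s:=a/\ell$, consider the differential $(y/\ell)\,s^{-3}ds=-(y/a)\,d(\ell/a)$ on~$Y$. Its poles lie at the witness points, and the residues are half the summands of the trace. By the residue theorem,
$$
 |\tr(\Omega\cap W(A_0))|\le\sum_\gamma|I_\gamma|,\qquad I_\gamma:=\oint_\gamma\frac ya\,d\Big(\frac\ell a\Big),
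$$
where $\gamma$ runs over the closed curves that form $Y\cap\partial\Omega$.

Fix $\gamma$, of length $\lambda_\gamma$, and a unit representative $\zeta$ of one of its points. We lift $\gamma$ to $\zeta+\xi$, where $\xi$ is a closed curve through $0$ in $\zeta^\perp$ of length at most $C\lambda_\gamma$. Put $a_0:=a(\zeta)$ and $V_a:=\oint|a(d\xi)|$, and similarly for $\ell$ and $y$. These six random variables are independent, and $V_a,V_\ell,V_y$ have second moments at most $C\lambda_\gamma^2$. In particular, $\Prob\{|a_0|\le2V_a\}\le C\lambda_\gamma^2$.

Outside this event we have $|a|\ge|a_0|/2$ on the lifted curve. The total variations of $1/a$, $y(\xi)/a$ and $\ell(\xi)/a$ are then at most $4V_a/|a_0|^2$, $4V_y/|a_0|$ and $4V_\ell/|a_0|$, respectively. Substitute $y=y_0+y(\xi)$ and $\ell=\ell_0+\ell(\xi)$ in $I_\gamma$. The term $y_0\ell_0\oint a^{-1}d(a^{-1})$ vanishes. An integral $\oint p\,dq$ over a closed curve is bounded by the product of the total variations of $p$ and $q$. Therefore
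$$
 |I_\gamma|\le B_\gamma:=16\,\frac{(|y_0|V_\ell+|\ell_0|V_y)V_a}{|a_0|^3}+16\,\frac{V_yV_\ell}{|a_0|^2}.
$$
As $\E|a_0|^{-3/2}$ is finite, we have $\E\sqrt{B_\gamma}\le C\lambda_\gamma$. Hence $\E(\sum_\gamma B_\gamma)^{1/2}\le C\lambda$. Markov's inequality and $\sum_\gamma\lambda_\gamma^2\le\lambda$ finish the proof.
\end{proof}

\subsection{Blocks of witness points}

Let $A_0\notin\Delta$ and $0<p\le1$. Join two points $z,z'\in W(A_0)$ if $\Prob\{\sigma z=z'\}>p$ or $\Prob\{\sigma z'=z\}>p$. We call the connected components of this graph the {\em $p$-blocks at $A_0$}. They depend on $A_0$ but not on the sampled loops. The following facts are immediate from the definition.
\begin{enumerate}
\item[(B1)] Every $p$-block $S$ has $\eta(S)\le dp$.
\item[(B2)] Every set $S$ with $\eta(S)\le p/d$ is a union of $p$-blocks.
\item[(B3)] With probability at least $1-d^2e^{-kp}$, every orbit after $k$ loops is a union of $p$-blocks.
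\end{enumerate}

The domain that Proposition~\ref{pro:cut} attaches to a block depends on $A_0$, so Lemma~\ref{le:trace} does not apply to it. We remove this dependence by using a second base point.

\begin{proof}[Proof of Theorem~\ref{th:trace}]
Let $A_*$ be Gaussian and independent of everything else. For $S\subseteq W(A_0)$ put $S_*:=\mv_{A_*}(S)$. The leakage of $S_*$ and the function $f_{S_*}$ refer to the base point $A_*$. We have $f_{S_*}=f_S\circ\mv_{A_*}$, so Lemma~\ref{le:short} gives
$$
 \E_{A_*}\int|f_S-f_{S_*}|\,d\mu=\cD(\pi/2)\le8\eta(S).
$$
By \eqref{eq:stationary} and \eqref{eq:leak}, we have $\eta(S_*)\le\eta(S)+2\int|f_S-f_{S_*}|\,d\mu$. Hence $\E_{A_*}\eta(S_*)\le17\eta(S)$.

We apply this to the $p^2$-blocks $S$ at $A_0$, of which there are at most $d$. By (B1), (B2) and Markov's inequality, with probability at least $1-17d^3p$, every $S_*$ is a union of $p$-blocks at $A_*$.

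Now condition on $A_*$. For each $p$-block $Q$ at $A_*$, Proposition~\ref{pro:cut} provides a domain $\Omega_Q$ with
$$
 \per(\Omega_Q)+\int|f_Q-1_{\Omega_Q}|\,d\mu\le\beta:=(\mb d)^C(dp)^c .
$$
This domain does not depend on $A_0,\ell,y$. So $\mv_{A_0}(Q)=\Omega_Q\cap W(A_0)$, except with probability at most $d\beta$. By Lemma~\ref{le:trace}, we have $|\tr(\Omega_Q\cap W(A_0))|\le\tau/d$, except with probability at most $Cd\beta\sqrt{d/\tau}$.

Together with (B3) for the $p^2$-blocks, the exceptional events have total probability at most
$$
 d^2e^{-kp^2}+17d^3p+d^2\beta+Cd^{5/2}\beta/\sqrt\tau .
$$
Outside them, every orbit is a disjoint union of at most $d$ sets $\mv_{A_0}(Q)$, so its trace has modulus at most $\tau$. Choose $p=(\tau\delta/(\mb d))^{C'}$ with $C'$ large. For $k\ge p^{-3}$ the above sum is at most $\delta$.
\end{proof}

\section{From short cuts to factorizations}\label{se:factor}

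\subsection{Plane curves}

\begin{proposition}\label{pro:factor}
Let $F$ be a squarefree ternary form of degree $d\ge2$ with zero set $Y$. Let $\gamma\subseteq\Reg(Y)$ be a finite union of smooth closed curves of total length at most $\lambda$, where $\lambda>0$. Suppose that $Y\setminus\gamma$ is colored in a locally constant way. Let $d=d_1+\cdots+d_r$ with $d_i\ge1$, and assume that at least half of all lines meet $Y$ in $d$ distinct points, $d_i$ of which have the color~$i$. Then there are forms $G_i$ of degree $d_i$ with
$$
 \|F-G_1\cdots G_r\|\le d^C\lambda\,\|F\| .
$$
\end{proposition}

We shall use the following theorem of H\"ormander~\cite[Thm.~4.4.2]{Hormander}. If $\Phi$ is plurisubharmonic on $\C^2$ and $\vartheta$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\vartheta|^2e^{-\Phi}<\infty$, then $\bar\partial v=\vartheta$ has a solution with
\begin{equation}\label{eq:hormander}
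 \int|v|^2e^{-\Phi}(1+\|w\|^2)^{-2}\,dw\le\int|\vartheta|^2e^{-\Phi}\,dw .
\end{equation}
We also use that two intersecting discs, in the plane or on the sphere, lie in a disc whose radius is the sum of theirs. So a finite family of closed discs can be {\em merged} into a disjoint one without increasing the sum of the radii.

\begin{proof}
We may assume $\lambda\le d^{-C_0}$, since otherwise any forms of very small norm will do. The absolute constant $C_0$ is chosen last, and no estimate in the following steps depends on it.

\smallskip
{\em Step 1: Choice of coordinates.}
We choose unitary coordinates at random and write points of the affine chart as $(1:x:y)$. Thus $x\colon Y\to\proj^1$ is the projection from $o=(0:0:1)$. A {\em branch value} is a value of $x$ with fewer than $d$ preimages. There are at most $d^2$ of them. We claim that for $M=d^C$ the following hold with positive probability.
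\begin{enumerate}
\item[(a)] The distance from $o$ to $Y$ is at least $1/M$.
\item[(b)] All branch values satisfy $|x|\le M$.
\item[(c)] At least a quarter of the lines through $o$ have the color counts $d_i$.
\item[(d)] In the Fubini-Study metrics, $\int_Y\|Dx\|^{-1}\le M$.
\item[(e)] The function $y$ is nonconstant on each component of $Y$.
\end{enumerate}
Indeed, (c) has probability at least $1/3$, and (e) holds almost surely. By Lelong's lower bound for the area of $Y$ in a ball, $Y$ is covered by $CdM^2$ balls of radius $1/M$. So (a) fails with probability at most $Cd/M^2$. Given $o$, the coordinate on $\proj^1$ is uniformly rotated, so (b) fails with probability at most $d^2/M^2$. Finally, at a unit representative $\zeta$ with unit tangent vector $v$,
$$
 \|Dx\|=\frac{|\zeta_0v_1-\zeta_1v_0|}{|\zeta_0|^2+|\zeta_1|^2}\ge|\det(\zeta,v,o)| .
$$
So the integral in (d) has mean at most $Cd$. This proves the claim, and we fix such coordinates.

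By (a), we have $\|Dx\|\le2M$ and $|y|\le2M(1+|x|)$ on $Y$. Over $|x|\le2M$, the Euclidean and the Fubini-Study metric thus agree up to factors $d^C$. We next show, for a disc $U$ of radius $t\le1$ centered in $|x|\le M+1$, that
\begin{equation}\label{eq:osc}
 y\ \text{varies by at most}\ d^Ct^{1/3}\ \text{on each component of}\ x^{-1}(U).
\end{equation}
Let $2U$ be the concentric disc of radius $2t$. H\"older's inequality and (d) give
$$
 \int_{x^{-1}(2U)}\|Dx\|\le\Big(\int_{x^{-1}(2U)}\|Dx\|^2\Big)^{2/3}M^{1/3}\le d^Ct^{4/3}.
$$
By the coarea formula, there is a closed concentric disc $\hat U$ between $U$ and $2U$ such that $x^{-1}(\partial\hat U)$ has length at most $d^Ct^{1/3}$. The image under $y$ of a component of $x^{-1}(\hat U)$ is compact and connected. By (e) and the open mapping theorem, its boundary lies in $y(x^{-1}(\partial\hat U))$. Every orthogonal projection of this image to a real line is an interval, and is covered by the projection of the boundary. This proves \eqref{eq:osc}.

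\smallskip
{\em Step 2: Holes and discs.}
Cover $x(\gamma)$ and the branch values by the interiors of disjoint closed spherical discs of total radius at most $d^C\lambda$. The complement of these discs is connected, so the color counts are constant over it. By (c), they equal $d_1,\ldots,d_r$. Over a disc without a branch value, the covering is trivial. There we give each sheet the color of its boundary, and we discard the disc. We call the remaining discs {\em holes}. By (b), they are Euclidean discs of total radius at most $d^C\lambda$.

Put $\epsilon:=1/(16d^4)$. We choose $R=d^{C_1}$, $\alpha=d^{-C_2}$ and $s=d^{-C_3}$, in this order, with large absolute exponents. Merge the discs of radius $s$ around the branch values into disjoint closed discs $U_j$, with centers $a_j$ and radii $s_j$. There are at most $d^2$ of them, and $\sum_js_j\le d^2s\le1$. Let $\omega$ be the bound \eqref{eq:osc} for $t=d^2s$. The exponents are chosen so that
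\begin{equation}\label{eq:param}
 R^{-2}+R^2d^3\alpha^2+R^2d^4s^2\le c/d^2\qquad\text{and}\qquad d\omega/\alpha\le\epsilon ,
\end{equation}
where $c$ is sufficiently small. From now on $C$ may depend on $C_1,C_2,C_3$.

Let $U_j'\subseteq U_j$ be the concentric disc of radius $s_j-s/2$. Every hole contains a branch value. For large $C_0$, it therefore lies in some $U_j'$, at distance at least $s/4$ from the boundary.

\smallskip
{\em Step 3: The weight.}
Fix a color $i$ and put $k:=d_i$. For $x$ outside the interiors of the holes, let $y_1(x),\ldots,y_k(x)$ be the roots of $F(1,x,\cdot)$ of this color, and define
$$
 P(x,y):=\prod_{l=1}^k(y-y_l(x)),\qquad\psi(x,y):=\sum_{l=1}^k\log\big(|y-y_l(x)|^2+\alpha^2\big).
$$
Then $P$ is holomorphic, $\psi$ is plurisubharmonic, and $|P|^2\le e^\psi$. We now extend a small modification of $\psi$ across the holes.

Fix $x_j\in\partial U_j$ and put $\psi_j(y):=\psi(x_j,y)$. By continuation along a path in $U_j$ that avoids the holes, the roots $y_l(x)$ can be matched with the roots $y_l(x_j)$ up to the error $\omega$. The function $\log(t^2+\alpha^2)$ has Lipschitz constant $1/\alpha$. So \eqref{eq:param} gives $|\psi-\psi_j|\le\epsilon$ over $U_j$, wherever $\psi$ is defined. Put
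$$
 L_j(x):=\frac1{2d^2}\log^+\frac{|x-a_j|}{s_j-s/2},\qquad L:=\sum_jL_j .
$$
Then $L_j=0$ on $U_j'$ and $L_j\ge4\epsilon$ on $\partial U_j$. We define
$$
 \Psi:=\begin{cases}
 \psi+L&\text{if }x\notin\bigcup_jU_j,\\
 \max\{\psi+L_j,\ \psi_j+2\epsilon\}+L-L_j&\text{if }x\in U_j\setminus U_j',\\
 \psi_j+2\epsilon+L-L_j&\text{if }x\in U_j'.
 \end{cases}
$$
The maximum equals its first argument near $\partial U_j$ and its second argument near $\partial U_j'$. So $\Psi$ is plurisubharmonic on $\C^2$. Note that $\Psi\ge\psi_j$ over $U_j$ and that $1\le e^L\le d^C(1+|x|)^{1/2}$. In particular, $e^\Psi=O((1+\|w\|)^{2k+1/2})$, where $w=(x,y)$.

\smallskip
{\em Step 4: Correction to a polynomial.}
For $x\in U_j$ outside the holes, let
$$
 P_j^-(x,y):=\frac1{2\pi\sqrt{-1}}\oint\frac{P(\xi,y)-P(x_j,y)}{x-\xi}\,d\xi ,
$$
where we integrate over the boundaries of the holes in $U_j$. The term $P(x_j,y)$ contributes nothing to the integral. By Cauchy's formula, $P-P_j^-$ extends holomorphically across these holes.

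Put $q_l:=(|y-y_l(x_j)|^2+\alpha^2)^{1/2}$. Then $q_l\ge d^{-C}(1+|y|)$ and $\sum_l\omega/q_l\le1$. Hence
$$
 |P(\xi,y)-P(x_j,y)|\le\prod_l(q_l+\omega)-\prod_lq_l\le2e^{\psi_j/2}\sum_l\frac\omega{q_l}\le\frac{d^Ce^{\psi_j/2}}{1+|y|}.
$$
It follows that $|P_j^-|\le d^C\lambda\,e^{\Psi/2}/(1+|y|)$ over $U_j\setminus U_j'$.

Let $\chi_j(x)$ be a smooth cutoff function that equals one on $U_j'$, has support in the interior of $U_j$, and has gradient at most $C/s$. Then $\tilde P:=P-\sum_j\chi_jP_j^-$ extends to a smooth function on $\C^2$. It is a polynomial of degree at most $k$ in $y$, and $|\tilde P|^2=O(e^\Psi)$. The form $\bar\partial\tilde P=-\sum_jP_j^-\,\bar\partial\chi_j$ is supported over the annuli $U_j\setminus U_j'$.

We apply \eqref{eq:hormander} with $\Phi:=\Psi+\frac12\log(1+\|w\|^2)$. Since $(1+|y|)^{-3}$ is integrable on $\C$, we obtain $v$ with $\bar\partial v=\bar\partial\tilde P$ and
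\begin{equation}\label{eq:v}
 \int|v|^2e^{-\Psi}(1+\|w\|^2)^{-5/2}\,dw\le d^C\lambda^2 .
\end{equation}
The function $G:=\tilde P-v$ is entire, and $\int|G|^2(1+\|w\|)^{-2k-11/2}\,dw<\infty$. Its homogeneous parts are orthogonal on spheres, so those of degree at least $k+3/4$ vanish. Thus $G$ is a polynomial of degree at most $k$.

\smallskip
{\em Step 5: Comparison with $F$.}
We now write $P_i$ and $G_i$ for the functions belonging to the color $i$. After scaling $F$, we have $F(1,x,y)=\prod_iP_i(x,y)$. Let $\cG$ be the set of $w=(x,y)$ such that $\|w\|\le R$, $x\notin\bigcup_jU_j$, and $y$ has distance at least $d\alpha$ from all roots of $F(1,x,\cdot)$. Put $N:=\binom{d+2}2$. By \eqref{eq:param}, the complement of $\cG$ in $\proj^2$ has normalized volume at most $1/(4N)$.

On $\cG$ we have, for each color, $G-P=-v$ and $e^\psi\le(1+d^{-2})^d|P|^2\le2|P|^2$. So \eqref{eq:v} gives $\int_\cG|G_i/P_i-1|^2\,dw\le d^C\lambda^2$. By Markov's inequality, $|G_i/P_i-1|\le d^C\lambda$ for all $i$, outside a further set of normalized volume at most $1/(4N)$.

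Homogenize $G_i$ to the degree $d_i$, and put $Q:=F-\prod_iG_i$. For large $C_0$ we obtain $|Q|\le d^C\lambda|F|$ outside a set of normalized volume at most $1/(2N)$. Let $\|\cdot\|_2$ be the $L^2$ norm for the uniform probability measure on the unit sphere. By unitary invariance of the reproducing kernel, $\max|Q|^2\le N\|Q\|_2^2$. Therefore
$$
 \|Q\|_2^2\le d^C\lambda^2\|F\|_2^2+\tfrac12\|Q\|_2^2 .
$$
On forms of degree $d$, the norm $\|\cdot\|_2$ is proportional to the Bombieri-Weyl norm. This completes the proof.
\end{proof}

\subsection{Hypersurfaces}

Let now $m=n-1$. We realize the random plane $\Lambda$ as the zero set of the last $m-1$ rows of a Gaussian matrix $A$. The first row then cuts out a uniformly random line in $\Lambda$. Almost surely $F|_\Lambda$ is squarefree, and \eqref{eq:slice} applies to $Y=Z\cap\Lambda$.

\begin{proof}[Proof of Theorem~\ref{th:CNT}]
Let $\Omega$ be a domain with $\frac1{4d}\le|\Omega|\le1-\frac1{4d}$, and put $q:=2d\,\per(\Omega)$. It suffices to bound the expectation by $d^Cq$. As $\dred\le1$, we may assume $4dq<1$. Take $j$ from Lemma~\ref{le:cross}. By Markov's inequality, with probability at least $1-2q$, at least half of the lines in $\Lambda$ contain exactly $j$ points of $\Omega$. For such a plane, we apply Proposition~\ref{pro:factor} to the coloring $1_\Omega$ and to $d=j+(d-j)$. With \eqref{eq:slice} we get
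$$
 \E\big(\dred(F|_\Lambda)\big)\le2q+d^C\,\E\big(\mathrm{length}(Y\cap\partial\Omega)\big)\le d^Cq ,
$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:backward}]
For each $p$-block $S$ at $A_0$, take a domain $\Omega_S$ from Proposition~\ref{pro:cut}. By (B1), the bound there is at most $\beta:=(nd)^C(dp)^c$. Color each point of $Z$ by the set of those $S$ for which it lies in $\Omega_S$.

With probability at least $1-d^2\beta$, a Gaussian $A$ satisfies $\Omega_S\cap W(A)=\mv_A(S)$ for all $S$. In this case the color counts on $W(A)$ are the block sizes. So with probability at least $1-2d^2\beta$, at least half of the lines in $\Lambda$ have these counts. By \eqref{eq:slice}, the curves $Y\cap\partial\Omega_S$ have expected total length at most $\pi d^2\beta$.

Except with probability $d^C\beta/\tau$, Proposition~\ref{pro:factor} thus gives a product within relative distance $\tau$ of $F|_\Lambda$, with one factor of degree $\#S$ for each block $S$. By (B3), the orbits are unions of blocks, except with probability $d^2e^{-kp}$. We multiply the factors that belong to the same orbit. It remains to take $p=(\tau\delta/(nd))^{C'}$ with $C'$ large, and $k\ge p^{-2}$.
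\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smoothed}]
Fix a plane $\Lambda$. Restriction to $\Lambda$ is an orthogonal projection for the Bombieri-Weyl product. So $F|_\Lambda$ is a Gaussian perturbation, with the same~$s$, of a ternary form of norm at most one. Put $N:=\binom{d+2}2$. Then $\E\|F|_\Lambda\|^2\le1+N\le2d^2$, so $\|F|_\Lambda\|\le3d/\sqrt\delta$ with probability at least $1-\delta/4$.

Reducible ternary forms lie on the discriminant hypersurface, which has degree $3(d-1)^2$. We use the following consequence of~\cite[Thm.~1.1]{BL}. A uniform point in a ball of radius $r$ in $\R^l$ lies within distance $t$ of a proper algebraic set, defined in degree at most $b$, with probability at most $Clbt/r$. Our Gaussian law is a mixture of uniform laws on concentric balls, where $r^2/s^2$ is a gamma variable with parameter $N+1$. In particular, $\E(1/r)\le1/s$. So $F|_\Lambda$ lies within distance $t$ of the discriminant with probability at most $d^Ct/s$.

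It follows that $\Prob\{\dred(F|_\Lambda)\le t_0\}\le\delta/2$ for $t_0:=s\delta^2/d^{C'}$ with $C'$ large. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the form $F$ satisfies $\dred(F|_\Lambda)>t_0$ for at least half of all planes. Theorem~\ref{th:CNT} then gives $h(Z)\ge t_0/d^C$. The bound on $\E(K)$ follows from Theorem~\ref{th:main}(1) with $\e=1/d$.
\end{proof}

\end{document}
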